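# A Short Proof of the Nonsingularity Conditions for the FB System of Nonlinear Second-Order Cone Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a Karush-Kuhn-Tucker point associated with a locally optimal solution of a nonlinear second-order cone program with twice continuously differentiable data. Under Robinson's constraint qualification, Pan, Bi, and Chen (2013) showed that four conditions are equivalent: the strong second-order sufficient condition with constraint nondegeneracy, nonsingularity of Clarke's Jacobian of the Fischer-Burmeister (FB) system, the same property of the natural residual system, and strong regularity. We give a short proof of the whole equivalence. It computes no directional derivative or B-subdifferential, treats the two systems together, and assumes no earlier characterization of strong regularity.

## 1. Introduction

Consider the nonlinear second-order cone programming (SOCP) problem

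$$
\min_{\zeta\in\mathbb R^n} f(\zeta)\quad\text{s.t.}\quad h(\zeta)=0,\quad g(\zeta)\in\mathcal K. \tag{1}
$$

The functions $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$, and $g:\mathbb R^n\to\mathbb R^n$ are of class $C^2$. The cone $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_r}$ is a product of second-order cones $\mathcal K^l=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{l-1}: x_1\ge\|x_2\|\}$. As in [1], we use the slack form

$$
\min_{\zeta,x} f(\zeta)\quad\text{s.t.}\quad h(\zeta)=0,\quad g(\zeta)-x=0,\quad x\in\mathcal K. \tag{2}
$$

Its Lagrangian is $L(z)=f(\zeta)+\langle\mu,h(\zeta)\rangle+\langle g(\zeta)-x,s\rangle-\langle x,y\rangle$, where $z=(\zeta,x,\mu,s,y)$.

Call $(x,y)$ *complementary* if $x,y\in\mathcal K$ and $\langle x,y\rangle=0$. In terms of the normal cone, this means $-y\in\mathcal N_{\mathcal K}(x)$, or equivalently $-x\in\mathcal N_{\mathcal K}(y)$. A point $z$ is a Karush-Kuhn-Tucker (KKT) point of (2) if $(x,y)$ is complementary and

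$$
\Phi(z):=\begin{bmatrix}\nabla f(\zeta)+\mathcal Jh(\zeta)^T\mu+\mathcal Jg(\zeta)^Ts\\ -s-y\\ h(\zeta)\\ g(\zeta)-x\end{bmatrix}=0 .
$$

Thus the KKT points are the solutions of the generalized equation

$$
0\in F(z)+\mathcal N_\Omega(z),\qquad F(z):=(\Phi(z),x),\qquad \Omega:=\mathbb R^{3n+m}\times\mathcal K. \tag{3}
$$

They are also the zeros of $E_{\rm NR}(z):=(\Phi(z),\phi_{\rm NR}(x,y))$ and of $E_{\rm FB}(z):=(\Phi(z),\phi_{\rm FB}(x,y))$, where

$$
\phi_{\rm NR}(x,y):=x-\Pi_{\mathcal K}(x-y),\qquad \phi_{\rm FB}(x,y):=x+y-\sqrt{x^2+y^2}
$$

are the natural residual (NR) and Fischer-Burmeister (FB) functions. Here $\Pi_{\mathcal K}$ is the projection onto $\mathcal K$, and squares and roots refer to the Jordan product.

At a locally optimal solution, Bonnans and Ramírez [2] characterized strong regularity of the KKT point by the strong second-order sufficient condition and constraint nondegeneracy. Wang and Zhang [3] added nonsingularity of Clarke's Jacobian of $E_{\rm NR}$ to the equivalence, in parallel with Sun's result [4] for semidefinite programs. Pan, Bi, and Chen [1, Theorem 23] then added nonsingularity of Clarke's Jacobian of $E_{\rm FB}$. They compute the directional derivative and the B-subdifferential of $\phi_{\rm FB}$, derive normal forms for its generalized Jacobians, compare these with the Jacobians of $\phi_{\rm NR}$, and quote [3] for the remaining implications. Later work on the Aubin property [5, 6] and on composite problems [7] uses coderivatives and related tools, and concerns the generalized equation or the proximal residual. We know of no shorter published treatment of the FB system.

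In this work we prove all of [1, Theorem 23] directly. The main observation is that the *square* of $\sqrt{x^2+y^2}$ is a polynomial. Differentiating the square gives an identity that is affine in the Jacobian and contains no inverse matrix, so it survives limits and convex combinations. At a complementary pair $(\bar x,\bar y)$, it shows that each null vector $(u,v)$ of each element of Clarke's Jacobian satisfies

$$
\bar y\circ u+\bar x\circ v=0 .
$$

In [1] this equation is used on blocks where $\phi_{\rm FB}$ is smooth. Having it on all blocks removes the need for Proposition 9, Lemmas 11 and 12, Proposition 13, Lemma 15, and the Appendix of that paper. The same argument covers $\phi_{\rm NR}$, so the comparison in [1, Lemma 14] is not needed either. Finally, a single perturbed problem leads from strong regularity back to the second-order condition, which replaces the appeal to [2, 3]. Earlier ideas that we retain are credited where they occur and are proved again.

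Throughout, $\mathcal J$ denotes the Jacobian, and $\operatorname{bd}^+\mathcal K^l$ is the boundary of $\mathcal K^l$ without the origin. The subscript $j$ selects the block belonging to $\mathcal K^{n_j}$. In any block, $e:=(1,0,\dots,0)$ and $R:=\operatorname{diag}(1,-1,\dots,-1)$.

## 2. Preliminary Results

The Jordan product on $\mathbb R\times\mathbb R^{l-1}$ is

$$
x\circ y:=(\langle x,y\rangle,\ x_1y_2+y_1x_2)=L_xy,\qquad L_x:=\begin{bmatrix}x_1&x_2^T\\ x_2&x_1I\end{bmatrix},
$$

and $x^2:=x\circ x$. On $\mathbb R^n$ these operations act block by block. The following elementary facts come from the spectral factorization (see [8]) and the form of $L_x$.

**Property 1.**

(a) Every square lies in $\mathcal K^l$. Every $w\in\mathcal K^l$ has a unique square root $\sqrt w\in\mathcal K^l$, which depends continuously on $w$. Moreover, $\Pi_{\mathcal K^l}(x)=\frac12(x+\sqrt{x^2})$.

(b) If $x\in\operatorname{int}\mathcal K^l$, then $L_x$ is positive definite. The square root maps $\operatorname{int}\mathcal K^l$ into itself, and hence is $C^1$ there by the inverse function theorem.

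(c) If $x\in\operatorname{bd}^+\mathcal K^l$, then $\mathbb R^l$ is the orthogonal sum of $\operatorname{span}\{x\}$, $\operatorname{span}\{Rx\}$, and $\{(0,\eta):\eta\perp x_2\}$. On these subspaces $L_x$ is multiplication by $2x_1$, $0$, and $x_1$, respectively.

**Definition 2** (see [9]). A solution $\bar z$ of (3) is *strongly regular* if it has a neighborhood in which, for every sufficiently small $\delta$, the inclusion

$$
\delta\in F(\bar z)+\mathcal JF(\bar z)(z-\bar z)+\mathcal N_\Omega(z) \tag{4}
$$

has exactly one solution $Z(\delta)$, and $Z$ is Lipschitz continuous near $0$.

For a locally Lipschitz map $\Xi$, Clarke's Jacobian $\partial\Xi(\bar z)$ is the convex hull of all limits of $\mathcal J\Xi(z^k)$, where $z^k\to\bar z$ through points of differentiability. We will use three textbook results.

**Lemma 3.**

(a) (Clarke's inverse function theorem [10, Theorem 7.1.1].) *Let $\Xi:\mathbb R^N\to\mathbb R^N$ be locally Lipschitz, with every element of $\partial\Xi(\bar z)$ nonsingular. Then $\Xi$ maps a neighborhood of $\bar z$ bijectively onto a neighborhood of $\Xi(\bar z)$, and the inverse is Lipschitz.*

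(b) (Fritz John rule; see [11, Theorems 6.12 and 6.14].) *If $\zeta$ is a local minimizer of a problem of the form (1), there is $(\tau,\mu,y)\ne0$ with $\tau\ge0$, with $(g(\zeta),y)$ complementary, and with $\tau\nabla f(\zeta)+\mathcal Jh(\zeta)^T\mu-\mathcal Jg(\zeta)^Ty=0$.*

(c) (Classical second-order necessary condition.) *At a local minimizer of a $C^2$ function subject to $C^2$ equality constraints with linearly independent gradients, the Lagrange multiplier is unique. The Hessian of the Lagrangian is positive semidefinite on the subspace orthogonal to these gradients.*

## 3. Lipschitz Estimate and Clarke's Jacobian

To treat the two complementarity functions together, we use the family of Kanzow and Kleinmichel [12], studied over symmetric cones in [13]. For $-1<\theta\le1$, set

$$
\psi_\theta(x,y):=\sqrt{(x-\theta y)^2+(1-\theta^2)y^2}=\sqrt{x^2+y^2-2\theta\,x\circ y},\qquad \phi_\theta(x,y):=x+y-\psi_\theta(x,y).
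$$

Then $\phi_0=\phi_{\rm FB}$, and $\phi_1=2\phi_{\rm NR}$ by Property 1(a). Furthermore,

$$
\phi_\theta(x,y)=0\iff x+y\in\mathcal K,\ \ x\circ y=0\iff (x,y)\text{ is complementary}. \tag{5}
$$

The first equivalence follows by squaring. The second follows from the first with $\theta=1$, because $x=\Pi_{\mathcal K}(x-y)$ means $-y\in\mathcal N_{\mathcal K}(x)$.

We need one estimate. Lipschitz continuity of the FB function is known from [14], and inequality (6) below is a case of [8, Proposition 3.4]. We include a direct proof.

**Lemma 4.** *For a single cone $\mathcal K^l$, the map $(p,q)\mapsto\sqrt{p^2+q^2}$ from $\mathbb R^{2l}$ to $\mathbb R^l$ is Lipschitz with constant $1$.*

*Proof.* By continuity of the square root, it suffices to treat the $C^1$ map $w=\sqrt{p^2+q^2+te}$ for each $t>0$. Its Jacobian is $L_w^{-1}[L_p\ \ L_q]$, whose transpose sends $w\circ\xi$ to $(p\circ\xi,q\circ\xi)$. So we must show that

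$$
\|p\circ\xi\|^2+\|q\circ\xi\|^2\le\|w\circ\xi\|^2\qquad\text{for all }\xi\in\mathbb R^l. \tag{6}
$$

Put $\alpha:=(p_1^2+q_1^2)^{1/2}$ and $\beta:=(\|p_2\|^2+\|q_2\|^2)^{1/2}$. The equation $w^2=p^2+q^2+te$ reads

$$
w_1^2+\|w_2\|^2=\alpha^2+\beta^2+t,\qquad w_1w_2=p_1p_2+q_1q_2 .
$$

Hence $w_1\|w_2\|\le\alpha\beta$, and

$$
(\alpha^2-w_1^2)(\alpha^2-\|w_2\|^2)=w_1^2\|w_2\|^2-\alpha^2(\beta^2+t)\le0 .
$$

Since $\|w_2\|<w_1$, this forces $\alpha\le w_1$.

Now fix $\xi$ and define the seminorm $\nu(\eta):=\|\xi_2\|\operatorname{dist}(\eta,\operatorname{span}\{\xi_2\})$ on $\mathbb R^{l-1}$. From $w_1\nu(w_2)\le|p_1|\nu(p_2)+|q_1|\nu(q_2)$, the Cauchy-Schwarz inequality, and $\alpha\le w_1$, we get

$$
\nu(w_2)^2\le\nu(p_2)^2+\nu(q_2)^2 .
$$

Since $\nu(\eta)^2=\|\eta\|^2\|\xi_2\|^2-\langle\eta,\xi_2\rangle^2$, expanding both sides shows that

$$
\|x\circ\xi\|^2=\langle x^2,\xi^2\rangle-\nu(x_2)^2\qquad\text{for all }x\in\mathbb R^l .
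$$

Apply this to $x=w,p,q$ and use $\langle w^2-p^2-q^2,\xi^2\rangle=t\|\xi\|^2\ge0$. This gives (6). $\square$

In particular, $\phi_\theta$ is Lipschitz. The next proposition contains everything we need about its generalized Jacobian. For $\theta=0$, its second conclusion is [1, Lemma 17], and we obtain it by the same norm argument.

**Proposition 5.** *Let $-1<\theta\le1$, let $(\bar x,\bar y)$ be complementary, and let $[U\ \ V]\in\partial\phi_\theta(\bar x,\bar y)$. If $Uu+Vv=0$, then*

$$
\bar y\circ u+\bar x\circ v=0\qquad\text{and}\qquad\langle u_j,v_j\rangle\le0\quad(j=1,\dots,r). \tag{7}
$$

*Proof.* Suppose that $\psi_\theta$ is differentiable at $(x,y)$, with Jacobian $T$. Differentiating $\psi_\theta^2=x^2+y^2-2\theta\,x\circ y$ gives

$$
\psi_\theta(x,y)\circ T(u,v)=(x-\theta y)\circ u+(y-\theta x)\circ v. \tag{8}
$$

Lemma 4, with $p=x_j-\theta y_j$ and $q=\sqrt{1-\theta^2}\,y_j$, gives

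$$
\|T(u,v)_j\|^2\le\|u_j\|^2+\|v_j\|^2-2\theta\langle u_j,v_j\rangle. \tag{9}
$$

Both relations pass to the limit as $(x,y)\to(\bar x,\bar y)$. At $(x,y)=(\bar x,\bar y)$ they define a convex set of matrices $T$, so they hold there for every $T\in\partial\psi_\theta(\bar x,\bar y)$.

Take $T=[I-U\ \ I-V]$. Then $T(u,v)=u+v$, and $\psi_\theta(\bar x,\bar y)=\bar x+\bar y$ by (5). Relations (8) and (9) become

$$
(1+\theta)(\bar y\circ u+\bar x\circ v)=0,\qquad (1+\theta)\langle u_j,v_j\rangle\le0. \qquad\square
$$

## 4. Nonsingularity Conditions

Throughout this section, $\bar z=(\bar\zeta,\bar x,\bar\mu,\bar s,\bar y)$ is a KKT point of (2), so that $\bar s=-\bar y$. Fix $-1<\theta\le1$ and write

$$
E_\theta(z):=(\Phi(z),\phi_\theta(x,y)),\quad A:=\mathcal Jh(\bar\zeta),\quad G:=\mathcal Jg(\bar\zeta),\quad G_j:=\mathcal Jg_j(\bar\zeta),\quad H:=\nabla^2_{\zeta\zeta}L(\bar z).
$$

If $\bar x_j$ and $\bar y_j$ are both nonzero, then $\langle\bar x_j,\bar y_j\rangle=0$ and the equality case of the Cauchy-Schwarz inequality show that both lie in $\operatorname{bd}^+\mathcal K^{n_j}$, with

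$$
\bar y_j=\kappa_jR\bar x_j,\qquad\kappa_j:=\bar y_{j1}/\bar x_{j1}.
$$

Hence the indices with $\bar y_j\neq0$ fall into three sets:

$$
\begin{aligned}
J_{0I}&:=\{j:\bar x_j=0,\ \bar y_j\in\operatorname{int}\mathcal K^{n_j}\},\\
J_{0B}&:=\{j:\bar x_j=0,\ \bar y_j\in\operatorname{bd}^+\mathcal K^{n_j}\},\\
J_{BB}&:=\{j:\bar x_j,\bar y_j\in\operatorname{bd}^+\mathcal K^{n_j}\}.
\end{aligned}
$$

Let $\mathcal T$ be the tangent cone of $\mathcal K$ at $\bar x$, and let $\operatorname{lin}\mathcal T:=\mathcal T\cap(-\mathcal T)$. The $j$th factor of $\mathcal T$ is $\mathbb R^{n_j}$, $\{u_j:\langle u_j,R\bar x_j\rangle\ge0\}$, or $\mathcal K^{n_j}$, according as $\bar x_j$ is interior, a nonzero boundary point, or zero.

The next definition is [1, Definitions 19 and 21] with the slack direction eliminated: a direction $(d,u)$ that satisfies the linearized constraints of (2) has $u=Gd$.

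**Definition 6.** *Constraint nondegeneracy* holds if

$$
\{(Ad,\,Gd+\ell):d\in\mathbb R^n,\ \ell\in\operatorname{lin}\mathcal T\}=\mathbb R^m\times\mathbb R^n. \tag{10}
$$

Let $\mathcal C:=\{d:Ad=0,\ Gd\in\mathcal T\cap\bar y^\perp\}$ be the critical cone. When the multiplier is unique, the *strong second-order sufficient condition* is

$$
Q(d):=\langle d,Hd\rangle-\sum_{j\in J_{BB}}\kappa_j\langle G_jd,RG_jd\rangle>0\qquad\text{for all }d\in\operatorname{aff}\mathcal C\setminus\{0\}.
$$

We record the usual explicit forms of these conditions.

**Lemma 7.** *Constraint nondegeneracy is equivalent to the implication*

$$
A^T\lambda=G^Tv,\quad\bar x\circ v=0\quad\Longrightarrow\quad(\lambda,v)=0. \tag{11}
$$

*When it holds, the multiplier is unique and $\operatorname{aff}\mathcal C=\{d:Ad=0,\ Gd\in\mathcal D\}$, where*

$$
\mathcal D:=\{u:\ u_j=0\ (j\in J_{0I}),\ \ u_j\in\operatorname{span}\{R\bar y_j\}\ (j\in J_{0B}),\ \ u_j\perp\bar y_j\ (j\in J_{BB})\}.
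$$

*Proof.* By Property 1, $(\operatorname{lin}\mathcal T)^\perp=\{v:\bar x\circ v=0\}$. Taking orthogonal complements in (10) gives the equivalence with (11). Uniqueness follows by applying (11) to the difference of two multipliers, using (5).

Block by block, the convex cone $\mathcal P:=\mathcal T\cap\bar y^\perp$ spans $\mathcal D$ and contains $\operatorname{lin}\mathcal T$. This gives the inclusion "$\subseteq$". Conversely, let $Ad=0$ and $Gd=u^+-u^-$ with $u^\pm\in\mathcal P$. By (10), there is $d^-$ with $Ad^-=0$ and $Gd^-\in u^-+\operatorname{lin}\mathcal T$. Both $d^-$ and $d+d^-$ then lie in $\mathcal C$, so $d\in\operatorname{aff}\mathcal C$. $\square$

We now prove three implications that form a cycle. The first follows the usual null-vector argument, as in [4] and [1, Proposition 22], with (7) as its only information about the Jacobian.

**Proposition 8.** *If constraint nondegeneracy and the strong second-order sufficient condition hold, then every element of $\partial E_\theta(\bar z)$ is nonsingular.*

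*Proof.* Since $\Phi$ is $C^1$, an element of $\partial E_\theta(\bar z)$ consists of the rows $\mathcal J\Phi(\bar z)$ and some $[U\ \ V]\in\partial\phi_\theta(\bar x,\bar y)$ acting on the $(x,y)$ variables. A null vector therefore has the form $(d,u,\lambda,-v,v)$, where

$$
Hd+A^T\lambda=G^Tv,\qquad Ad=0,\qquad u=Gd,\qquad Uu+Vv=0. \tag{12}
$$

In particular, (7) holds.

For $j\in J_{0I}\cup J_{0B}$, it gives $\bar y_j\circ u_j=0$. By Property 1, $u_j=0$ for $j\in J_{0I}$, and $u_j\in\operatorname{span}\{R\bar y_j\}$ for $j\in J_{0B}$.

For $j\in J_{BB}$, split $\mathbb R^{n_j}$ into $\operatorname{span}\{\bar x_j\}$, $\operatorname{span}\{\bar y_j\}$, and their orthogonal complement $M$. On these subspaces $L_{\bar x_j}$ acts as $2\bar x_{j1},0,\bar x_{j1}$, and $L_{\bar y_j}$ acts as $0,2\bar y_{j1},\bar y_{j1}$. Thus (7) gives

$$
u_j\perp\bar y_j,\qquad v_j\perp\bar x_j,\qquad v_j'=-\kappa_ju_j',
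$$

where primes denote components in $M$. Since $R$ interchanges the two lines and equals $-I$ on $M$,

$$
\langle u_j,v_j\rangle=-\kappa_j\|u_j'\|^2=\kappa_j\langle u_j,Ru_j\rangle .
$$

We have shown that $u\in\mathcal D$, so $d\in\operatorname{aff}\mathcal C$. Also, $\langle d,Hd\rangle=\langle u,v\rangle$ by (12), and hence

$$
Q(d)=\sum_{j\notin J_{BB}}\langle u_j,v_j\rangle\le0
$$

by (7). It follows that $d=0$ and $u=0$. Now (7) and (12) give $\bar x\circ v=0$ and $A^T\lambda=G^Tv$, so $(\lambda,v)=0$ by (11). $\square$

The second implication is a standard use of Clarke's theorem (compare [4]).

**Proposition 9.** *If every element of $\partial E_\theta(\bar z)$ is nonsingular, then $\bar z$ is a strongly regular solution of (3).*

*Proof.* The map $\Xi(z):=(\mathcal J\Phi(\bar z)(z-\bar z),\phi_\theta(x,y))$ satisfies $\Xi(\bar z)=0$ and $\partial\Xi(\bar z)=\partial E_\theta(\bar z)$. By Lemma 3(a), it has a Lipschitz local inverse.

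Write $\delta=(\delta',\delta'')$ with $\delta''\in\mathbb R^n$, and put $c:=(0,\delta'',0,0,0)$. Inclusion (4) says that $\mathcal J\Phi(\bar z)(z-\bar z)=\delta'$ and that $(x-\delta'',y)$ is complementary. By (5), it is equivalent to

$$
\Xi(z-c)=(\delta'-\mathcal J\Phi(\bar z)c,\ 0).
$$

Fix a sufficiently small ball about $\bar z$. For all small $\delta$, this equation has exactly one solution in the ball, namely $z=c+\Xi^{-1}(\delta'-\mathcal J\Phi(\bar z)c,0)$. This solution is Lipschitz in $\delta$. $\square$

For the last implication we shift the constraint to make complementarity strict. This idea comes from [2, 4], where it is combined with the theory of uniform quadratic growth [15]. We avoid that theory by perturbing the objective at the same time. Step 1 below is a standard argument (compare [15]), and Step 2 is Robinson's contraction argument [9].

**Proposition 10.** *If $(\bar\zeta,\bar x)$ is locally optimal for (2) and $\bar z$ is strongly regular, then constraint nondegeneracy and the strong second-order sufficient condition hold.*

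*Proof.* *Step 1 (nondegeneracy).* Let $A^T\lambda=G^Tv$ and $\bar x\circ v=0$. Set $a_j:=0$, $R\bar x_j$, or $e$, according as $\bar x_j$ is interior, a nonzero boundary point, or zero. In the first two cases $v_j$ is a multiple of $a_j$, and in the third $a_j$ is interior. After multiplying $(\lambda,v)$ by a small positive number, we may therefore assume that both $a$ and $a+v$ lie in $\mathcal K\cap\bar x^\perp$.

For $t>0$, consider the two points $(\bar\zeta,\bar x,\mu,-y,y)$ given by

$$
(\mu,y)=(\bar\mu,\ \bar y+ta)\qquad\text{and}\qquad(\mu,y)=(\bar\mu+t\lambda,\ \bar y+t(a+v)).
$$

Both solve (4) with $\delta=(-tG^Ta,0,0,0,0)$. For small $t$ they must coincide, which proves (11).

*Step 2 (a perturbed problem).* Set $b_j:=e$ if $\bar y_j=0$, $b_j:=R\bar y_j$ if $j\in J_{0B}$, and $b_j:=0$ otherwise. For $\varepsilon\ge0$, let $(P_\varepsilon)$ be problem (1) with $f$ and $g$ replaced by

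$$
f^\varepsilon(\zeta):=f(\zeta)+\|\zeta-\bar\zeta\|^4-\varepsilon\|\zeta-\bar\zeta\|^2,\qquad g^\varepsilon(\zeta):=g(\zeta)+\varepsilon b .
$$

Let $F^\varepsilon$ be the corresponding map in (3). Since $b\in\mathcal K\cap\bar y^\perp$, the point $\bar z^\varepsilon:=(\bar\zeta,\bar x+\varepsilon b,\bar\mu,\bar s,\bar y)$ is a KKT point of $(P_\varepsilon)$ in slack form.

We claim that, for all small $\varepsilon$, it is the only KKT point in a fixed ball about $\bar z$. Any KKT point $z$ of $(P_\varepsilon)$ solves (4) with $\delta$ equal to

$$
\delta^\varepsilon(z):=F(\bar z)+\mathcal JF(\bar z)(z-\bar z)-F^\varepsilon(z).
$$

Both $\delta^\varepsilon(z)$ and $\mathcal J\delta^\varepsilon(z)$ tend to $0$ as $(\varepsilon,z)\to(0,\bar z)$. Hence, on a small fixed ball about $\bar z$ and for all small $\varepsilon$, the map $z\mapsto Z(\delta^\varepsilon(z))$ is defined and Lipschitz with constant $1/2$. Every KKT point in this ball is a fixed point of that map, which proves the claim.

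*Step 3 ($\bar\zeta$ is a local minimizer of $(P_\varepsilon)$ for some $\varepsilon>0$).* Choose a closed ball $B$ about $\bar\zeta$ on which $\bar\zeta$ is optimal for (1). Since $\bar\zeta$ is feasible for $(P_\varepsilon)$, that problem has a minimizer $\zeta^\varepsilon$ over $B$, and $f^\varepsilon(\zeta^\varepsilon)\le f(\bar\zeta)$. Any cluster point $\zeta^*$ as $\varepsilon\downarrow0$ is feasible for (1) and satisfies

$$
f(\zeta^*)+\|\zeta^*-\bar\zeta\|^4\le f(\bar\zeta)\le f(\zeta^*).
$$

Thus $\zeta^\varepsilon\to\bar\zeta$, and $\zeta^\varepsilon$ is a local minimizer of $(P_\varepsilon)$ for small $\varepsilon$.

Let $(\tau^\varepsilon,\mu^\varepsilon,y^\varepsilon)$ be a Fritz John multiplier at $\zeta^\varepsilon$ of norm one. Pass to a sequence $\varepsilon\downarrow0$ along which it converges to some $(\tau,\mu,y)$. Then $\tau\nabla f(\bar\zeta)+A^T\mu=G^Ty$, and $(\bar x,y)$ is complementary. Applying (11) to $(\mu-\tau\bar\mu,\ y-\tau\bar y)$ gives $(\mu,y)=\tau(\bar\mu,\bar y)$. Since the limit has norm one, $\tau>0$.

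Dividing the multipliers by $\tau^\varepsilon$ therefore gives KKT points of $(P_\varepsilon)$ that have first component $\zeta^\varepsilon$ and converge to $\bar z$. By Step 2, they eventually equal $\bar z^\varepsilon$. Hence $\zeta^\varepsilon=\bar\zeta$ for some $\varepsilon>0$, which we now fix.

*Step 4 (the second-order condition).* Put $J:=J_{BB}\cup J_{0B}$, and set $\kappa_j:=1/\varepsilon$ for $j\in J_{0B}$. By the choice of $b$:

- $g_j^\varepsilon(\bar\zeta)=0$ for $j\in J_{0I}$;
- $g_j^\varepsilon(\bar\zeta)\in\operatorname{bd}^+\mathcal K^{n_j}$ and $\bar y_j=\kappa_jRg_j^\varepsilon(\bar\zeta)$ for $j\in J$;
- $g_j^\varepsilon(\bar\zeta)\in\operatorname{int}\mathcal K^{n_j}$ and $\bar y_j=0$ for all other $j$.

Thus $\bar\zeta$ solves the equations

$$
h(\zeta)=0,\qquad g_j^\varepsilon(\zeta)=0\quad(j\in J_{0I}),\qquad \frac{\kappa_j}{2}\langle g_j^\varepsilon(\zeta),Rg_j^\varepsilon(\zeta)\rangle=0\quad(j\in J), \tag{13}
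$$

and every nearby solution of them is feasible for $(P_\varepsilon)$. So $\bar\zeta$ is a local minimizer of $f^\varepsilon$ subject to (13).

For $j\in J$, the gradient of the last constraint at $\bar\zeta$ is $G_j^T\bar y_j$. Any linear combination of the constraint gradients therefore has the form $A^T\lambda-G^Tv$, where $v_j$ is arbitrary on $J_{0I}$, a multiple of $\bar y_j$ on $J$, and zero elsewhere. Such a $v$ satisfies $\bar x\circ v=0$, so the gradients are linearly independent by (11).

The Lagrangian

$$
f^\varepsilon+\langle\bar\mu,h\rangle-\sum_{j\in J_{0I}}\langle\bar y_j,g_j^\varepsilon\rangle-\sum_{j\in J}\frac{\kappa_j}{2}\langle g_j^\varepsilon,Rg_j^\varepsilon\rangle
$$

is stationary at $\bar\zeta$, and its Hessian there is

$$
H-2\varepsilon I-\sum_{j\in J}\kappa_jG_j^TRG_j .
$$

Let $d\in\operatorname{aff}\mathcal C$. By Lemma 7 and the identity $\langle\bar y_j,R\bar y_j\rangle=0$ for $j\in J_{0B}$, the vector $d$ is orthogonal to all the constraint gradients, and $\langle G_jd,RG_jd\rangle=0$ for $j\in J_{0B}$. Lemma 3(c) now gives $Q(d)\ge2\varepsilon\|d\|^2$. $\square$

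The main theorem follows at once.

**Theorem 11** ([1, Theorem 23]). *Let $f,g,h$ be of class $C^2$, let $(\bar\zeta,\bar x)$ be a locally optimal solution of (2), and let $\bar z=(\bar\zeta,\bar x,\bar\mu,\bar s,\bar y)$ be a KKT point. The following are equivalent.*

(a) *Constraint nondegeneracy and the strong second-order sufficient condition hold at $(\bar\zeta,\bar x)$.*

(b) *Every element of $\partial E_{\rm FB}(\bar z)$ is nonsingular.*

(c) *Every element of $\partial E_{\rm NR}(\bar z)$ is nonsingular.*

(d) *The point $\bar z$ is a strongly regular solution of (3).*

*Proof.* We have $E_0=E_{\rm FB}$, while $E_1$ is $E_{\rm NR}$ with its last block multiplied by $2$. Propositions 8 and 9 give (a) $\Rightarrow$ (b) $\Rightarrow$ (d) when $\theta=0$, and (a) $\Rightarrow$ (c) $\Rightarrow$ (d) when $\theta=1$. Proposition 10 gives (d) $\Rightarrow$ (a). $\square$

The statement in [1] also assumes Robinson's constraint qualification. That assumption guarantees that a KKT point exists, and the proof above has no further use for it.

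## 5. Conclusions

We have proved the theorem of Pan, Bi, and Chen from elementary properties of the second-order cone and the three textbook results in Lemma 3. The only information needed about Clarke's Jacobian of the complementarity function is the identity (8) and the norm bound (9). Local optimality enters only in Proposition 10. Since Propositions 8 and 9 hold for every $\theta\in(-1,1]$, the conditions of Theorem 11 are, under its hypotheses, also equivalent to nonsingularity of all elements of $\partial E_\theta(\bar z)$ for any one such $\theta$.
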